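# On a P-type condition for the existence of solutions of infinite systems of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study systems of equilibrium problems, such as Nash games, with arbitrarily many players whose feasible sets are weakly compact convex subsets of separable Banach spaces. Each bifunction is convex and uniformly Lipschitz in its second argument, and continuous in the first one for the product of the norm topologies. We assume neither weak continuity nor monotonicity of any aggregate bifunction. Instead, any two distinct profiles must differ at some player, depending on the pair, for whom a strict pseudomonotonicity inequality holds with a margin determined by that player's two strategies. We prove that such a system has exactly one solution. For unbounded feasible sets in separable reflexive spaces we give a necessary and sufficient condition for solvability.

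**Keywords** Equilibrium problems · Convex feasibility problems · P-functions · Games with infinitely many players

**Mathematics Subject Classification** 90C33 · 49J40 · 91A07 · 47H10

## 1 Introduction

We deal with *systems of equilibrium problems*, SEP for short. The data are

- a nonempty set $I$ of players, of any cardinality,
- for each $i\in I$, a nonempty closed convex subset $K_i$ of a real separable Banach space $X_i$, and
- for each $i\in I$, a function $f_i:K\times K_i\to\mathbb R$, where $K=\prod_{j\in I}K_j$.

A solution of SEP is a profile $x\in K$ such that $f_i(x,v)\ge0$ for all $i\in I$ and all $v\in K_i$. Nash games correspond to $f_i(x,v)=c_i(v,x_{-i})-c_i(x)$, where $c_i$ is the cost of player $i$. Variational inequalities over products correspond to

$$f_i(x,v)=\langle F_i(x),v-x_i\rangle. \tag{1}$$

With one player, SEP is the usual equilibrium problem for a bifunction $f$. Iusem, Kassay and Sosa [10] studied it in reflexive spaces, with no weak continuity of $f(\cdot,v)$. They showed that a condition at infinity, called P5, characterizes solvability under any one of three generalized monotonicity assumptions. They also stressed that pseudomonotonicity rules out most non-monotone problems, and called for alternatives. All the assumptions in [10] work through the convex feasibility problem (CFP) of finding $z$ with $f(y,z)\le0$ for all $y$. For systems, this CFP can be infeasible even in very simple cases (Example 1).

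The published existence results for systems that we know of fall into three groups.

(i) Fixed point arguments allow any set of players, but need continuity in the topology which makes the $K_i$ compact [3,14]. Here this means weak continuity, or a substitute for it such as the Brézis-type condition of [2].

(ii) Other results impose generalized monotonicity on a weighted sum of the $f_i$, with weights fixed in advance. This idea goes back to Rosen [17]; see [6,13], and [1] for countable products.

(iii) For finitely many players in finite dimension there is the theory of P-functions [4,8,15,19]. It asks only that each pair of profiles satisfy a monotonicity inequality for *one* player, who may change with the pair.

Our goal is to show that a condition of the third kind yields existence when both the dimensions and the number of players are infinite. The condition, Q4 below, says that for all $x\ne y$ there is a player $i$ with

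$$x_i\ne y_i\quad\text{and}\quad \min\{f_i(x,y_i),f_i(y,x_i)\}\le-\omega_i(x_i,y_i), \tag{2}$$

where $\omega_i$ is continuous and positive off the diagonal. Nothing is required of the other players, and $\|x_i-y_i\|$ may be negligible compared with their displacements. Thus Q4 looks like a mere uniqueness condition.

Our main result, Theorem 4.3, states that Q4 also gives existence. It assumes that the $K_i$ are weakly compact, that $f_i(x,\cdot)$ is convex and Lipschitz uniformly in $x$, and that $f_i(\cdot,v)$ is continuous for the product of the *norm* topologies. Upper semicontinuity suffices if $I$ is countable. Theorem 4.4 removes boundedness in reflexive spaces: solvability is then equivalent to a version of P5 for nets. The sequential form used in [10] is no longer sufficient (Example 4).

The natural approach, solving finite subsystems and passing to the limit, does not work. Their solutions may converge weakly to a point which is not a solution (Example 1). Also, existence fails if (2) is imposed only on profiles which differ in finitely many coordinates (Example 2).

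We work instead with "tables", which record the behavior of the first $n$ players under all norm-compact constraints. Tables form a compact space, and solving one CFP eliminates the last player from a table. No continuity of this operation is available, so we pass to a minimal family of compact sets which is invariant under it. Condition Q4 makes this family rigid, and a solution can be read from it.

Successive elimination of players is familiar from unique sink orientations of finite cubes [20] and from finite processes without causal order [5], both of which guided our definition of a table. The use of a minimal invariant object recalls Kirk's argument [12].

We point out two limitations. For one player our assumptions are stronger than those of [10], so the gain concerns systems. Also, the margin $\omega_i$ is essential to our proof. Under the margin-free $P_0$ condition we obtain solutions of the regularized systems and approximate solutions of the original one (Corollary 4.5). We leave exact solvability of infinite $P_0$ systems open.

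Sect. 2 contains the assumptions and three examples. Tables and elimination are developed in Sect. 3, and the existence results are proved in Sect. 4.

## 2 The assumptions and some examples

Unless we say otherwise, $K_i$ carries the norm topology and $K$ the product of these topologies. A *bounded box* is a set $B=\prod_jB_j$ with each $B_j\subset K_j$ bounded.

**Definition 1** A *modulus* on $K_i$ is a continuous symmetric function $\omega_i:K_i\times K_i\to[0,\infty)$ which vanishes exactly on the diagonal.

We consider the following conditions, the first three for every $i\in I$.

**Q1** $f_i(x,x_i)=0$ for all $x\in K$.

**Q2** $f_i(x,\cdot)$ is convex for all $x\in K$. For each bounded box $B$, the functions $f_i(x,\cdot)$, $x\in B$, have a common Lipschitz constant on $B_i$.

**Q3** $f_i(\cdot,v)$ is upper semicontinuous for all $v\in K_i$, and $f_i$ depends on only countably many coordinates of its first argument.

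**Q4** There are moduli $\omega_i$ such that, for all $x\ne y$ in $K$, (2) holds for some $i\in I$.

The second part of Q3 is automatic when every $f_i(\cdot,v)$ is continuous. Indeed, a continuous real function on a product of separable spaces depends on countably many coordinates [18], and by Q2 it suffices to consider $v$ in a countable dense set.

Under Q4 there is at most one solution, because two solutions cannot satisfy (2). For one player and continuous $f$, Q4 is just strict pseudomonotonicity, i.e., $\min\{f(x,y),f(y,x)\}<0$ for $x\ne y$. The following variant is often easier to check.

**Q4′** There are moduli $\omega_i$ such that, for all $x\ne y$ in $K$, some $i$ satisfies $x_i\ne y_i$ and $f_i(x,y_i)+f_i(y,x_i)\le-\omega_i(x_i,y_i)$.

In case (1), this inequality reads $\langle F_i(x)-F_i(y),x_i-y_i\rangle\ge\omega_i(x_i,y_i)$.

**Proposition 2.1** *Under Q1, each of the following implies Q4.*

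(i) *Q4′ holds.*

(ii) *There are moduli $\omega_i$ such that each pair $x\ne y$ admits weights $w_i>0$, which may depend on the pair, with $\sum_iw_i[f_i(x,y_i)+f_i(y,x_i)+\omega_i(x_i,y_i)]\le0$, the sum converging absolutely.*

(iii) *$I$ is partitioned into a well-ordered family of classes, each $f_i$ depends only on the class of $i$ and on earlier classes, and Q4 holds for the pairs which differ within a single class.*

*Proof* For (i), halve the moduli. In (ii), the terms with $x_i=y_i$ vanish, so one of the others is nonpositive and Q4′ holds. For (iii), let $J$ be the first class on which $x$ and $y$ differ. Let $y'$ agree with $y$ on $J$ and with $x$ elsewhere. Some $i\in J$ satisfies (2) for the pair $x,y'$, and $f_i(y',\cdot)=f_i(y,\cdot)$. □

In the examples $I=\mathbb N=\{1,2,\dots\}$, the $f_i$ are given by (1), and $e_0,e_1,\dots$ is the canonical basis of $\ell^2$.

**Example 1** (Truncation and aggregation fail) Let $K_2$ be the unit ball of $\ell^2$, and $K_i=[0,1]$ for $i\ne2$. Let $D$ be the operator with $De_k=2^{-k}e_k$. Define $\gamma:[0,1]\to K_2$ by $\gamma(0)=0$, $\gamma(2^{-k})=e_k$ and affine interpolation, so that $D\gamma$ is Lipschitz. Put

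$$F_1(x)=x_1-\|x_2\|^2,\qquad F_2(x)=D(x_2-\gamma(x_3)),\qquad F_i(x)=x_i-\tfrac12x_{i+1}\quad(i\ge3).$$

Then Q1–Q3 hold. If $d=x-y$ and $\sigma=\sup_{i\ge3}|d_i|>0$, any $i\ge3$ with $|d_i|\ge3\sigma/4$ satisfies $(F_i(x)-F_i(y))d_i\ge d_i^2/3$. Hence Q4 follows from Proposition 2.1(iii), with the classes $\{3,4,\dots\}$, $\{2\}$, $\{1\}$. The solution is $0$.

If the players after $n\ge3$ are frozen at $1$, the remaining finite system has the solution given by $x_1=1$, $x_2=e_{n-2}$ and $x_i=2^{i-n-1}$ for $3\le i\le n$. These profiles converge weakly in each coordinate to $(1,0,0,\dots)$, which is not a solution.

Now let $f(x,y)=\sum_iw_if_i(x,y_i)$, with any summable positive weights. By Lemma 3.2 of [10], only $0$ could solve the CFP for $f$. But $y=(1/2,e_k,0,\dots)$ gives $f(y,0)=w_1/4-2^{-k}w_2>0$ for large $k$. So this CFP is infeasible. Since $K$ is compact for the product of the weak topologies, Lemma 3.1 and Proposition 2.1 of [10] show that $f$ satisfies none of the generalized monotonicity assumptions of that paper.

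**Example 2** (Finite subsystems do not suffice) Let each $K_n$ be the unit ball of $\ell^2$, and let $U$ be the shift $Ue_k=e_{k+1}$. The map $G(v)=(1-\|v\|)e_0+Uv$, a variant of Kakutani's [11], sends the ball into itself. Put $F_n(x)=x_n-G(x_{n+1})$. Then Q1–Q3 hold. If $x\ne y$ differ in finitely many coordinates, the last of these satisfies the inequality in Q4′ with $\omega_n(v,w)=\|v-w\|^2$.

Nevertheless, no $x$ satisfies even $f_n(x,\cdot)\ge-4^{-n}$ for all $n$. Such an $x$ would have $\|x_n-G(x_{n+1})\|\le2^{-n}$. With $a_n=1-\|x_n\|$, iteration gives

$$\Big\|x_n-\sum_{k=0}^{m-1}a_{n+1+k}e_k-U^mx_{n+m}\Big\|\le2^{1-n}.$$

The vector $U^mx_{n+m}$ is orthogonal to the sum and tends weakly to $0$ as $m\to\infty$. Hence $\sum_ka_k^2<\infty$ and $\|x_n\|\le(\sum_{k>n}a_k^2)^{1/2}+2^{1-n}\to0$. Then $a_n\to1$, a contradiction.

**Example 3** (The product topology matters) This is a convex version of Peleg's game [16]. Let $K_i=[0,1]$ and $F_i(x)=x_i-g(x)$, where $g(x)=1$ if $x_j\to0$ and $g(x)=0$ otherwise. Each $F_i$ is continuous in any finite set of variables. If $g(x)=g(y)$, every coordinate with $x_i\ne y_i$ satisfies the inequality in Q4′ with $\omega_i(v,w)=|v-w|^2$. If $g(x)=1$ and $g(y)=0$, there is a coordinate with $y_i>x_i$, and it satisfies the same inequality. A solution would have $x_i=g(x)$ for all $i$, which is impossible.

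## 3 Elimination of players and convex feasibility problems

Throughout this section $I=\mathbb N$, each $K_i$ is weakly compact, and Q1–Q4 hold. Let $L_i$ be a common Lipschitz constant of the functions $f_i(x,\cdot)$, $x\in K$. Fix a dense sequence $(d_{ik})_{k\ge1}$ in $K_i$.

Let $\mathcal C_i$ be the family of nonempty norm-compact convex subsets of $K_i$. For $z\in K_i$, put

$$C_i(z)=\overline{\mathrm{co}}\,\{z+2^{-k}(d_{ik}-z):k\ge1\}.$$

This is the closed convex hull of a sequence converging to $z$. Thus $z\in C_i(z)$, and $C_i(z)\in\mathcal C_i$ by Mazur's theorem.

**Definition 2** A *state* of player $i$ is a pair $(p,\varphi)$, where $p\in K_i$ and $\varphi:K_i\to\mathbb R$ is convex and $L_i$-Lipschitz, with $\varphi(p)=0$. We call $p$ the *point* of the state. The state is *optimal* if $\varphi\ge0$ on $K_i$.

We give the set $\Sigma_i$ of states the metric

$$\rho_i((p,\varphi),(q,\psi))=\|p-q\|+\sum_{k\ge1}2^{-k}|\varphi(d_{ik})-\psi(d_{ik})|.$$

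The functions involved are uniformly bounded and equi-Lipschitz. So convergence in $\rho_i$ means norm convergence of the points together with pointwise convergence of the functions, and $\varphi(v)$ is jointly continuous in the state and in $v$. By a diagonal argument,

$$\Sigma_i(C)=\{(p,\varphi)\in\Sigma_i:\ p\in C,\ \varphi\ge0\text{ on }C\}$$

is compact for each $C\in\mathcal C_i$. Next we introduce the closed symmetric relation

$$M_i=\big\{((p,\varphi),(q,\psi))\in\Sigma_i\times\Sigma_i:\ \min\{\varphi(q),\psi(p)\}\le-\omega_i(p,q)\big\}.$$

Two states with the same point are always related by $M_i$. Two optimal states with different points never are.

Each $x\in K$ defines states $\sigma_i(x)=(x_i,f_i(x,\cdot))$. Let $\Gamma_n$ be the closure of $\{(\sigma_1(x),\dots,\sigma_n(x)):x\in K\}$ in $\Sigma_1\times\dots\times\Sigma_n$. Deleting the last entry maps $\Gamma_{n+1}$ into $\Gamma_n$.

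**Lemma 3.1** *Let $((p_i^n,\varphi_i^n))_{i\le n}\in\Gamma_n$ for all large $n$, and suppose that $p_i^n\to x_i$ for every $i$. Then $f_i(x,v)\ge\limsup_n\varphi_i^n(v)$ for all $i$ and all $v\in K_i$.*

*Proof* Choose $x^n\in K$ with $\rho_i(\sigma_i(x^n),(p_i^n,\varphi_i^n))<1/n$ for $i\le n$. Then $x^n\to x$ in $K$. The difference $f_i(x^n,v)-\varphi_i^n(v)$ tends to $0$ for $v=d_{ik}$, and hence for all $v$ by the Lipschitz bound. Now apply Q3. □

The next lemma is the only place where weak compactness is used beyond boundedness. Its proof adapts the passage from CFP to the equilibrium problem in [10].

**Lemma 3.2** *Fix $i$. For each $C\in\mathcal C_i$ let $(p_C,\varphi_C)\in\Sigma_i(C)$, and suppose that any two of these states are related by $M_i$. Then there is exactly one $z\in K_i$ such that $p_C=z$ whenever $z\in C$. Moreover, the state attached to $C_i(z)$ is optimal.*

*Proof* If $p_C\in C'$, then $\varphi_{C'}(p_C)\ge0$. So the definition of $M_i$ gives

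$$p_C\in C',\quad p_C\ne p_{C'}\quad\Longrightarrow\quad\varphi_C(p_{C'})<0. \tag{3}$$

Consider the sets $L(C)=\{v\in K_i:\varphi_C(v)\le0\}$. They are closed and convex, hence weakly compact. Given $C^1,\dots,C^m\in\mathcal C_i$, the convex hull $C'$ of their union belongs to $\mathcal C_i$, and $p_{C'}$ lies in every $L(C^j)$ by (3). Therefore there is a point $z\in\bigcap_CL(C)$.

Suppose that $z\in C$ and $p_C\ne z$. Let $w=(p_C+z)/2\in C$. The state attached to the singleton $\{w\}$ has point $w$, so (3) gives $\varphi_{\{w\}}(p_C)<0$. Also $\varphi_{\{w\}}(z)\le0$. Convexity yields $\varphi_{\{w\}}(w)<0$, a contradiction. Hence $z$ has the stated property. If $z'$ has it too, then $z=p_{[z,z']}=z'$.

Finally, for $C=C_i(z)$ we have $\varphi_C(z)=0$, and so

$$0\le\varphi_C(z+2^{-k}(d_{ik}-z))\le2^{-k}\varphi_C(d_{ik})\quad\text{for all }k.$$

By density, $\varphi_C\ge0$ on $K_i$. □

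**Definition 3** A *table of order $n$* is a map $T$ which assigns to each $R=(R_1,\dots,R_n)\in\mathcal C_1\times\dots\times\mathcal C_n$ an element $T(R)=(T_1(R),\dots,T_n(R))$ of $\Gamma_n$, in such a way that

(a) $T_i(R)\in\Sigma_i(R_i)$ for all $i\le n$;

(b) whenever $R\ne R'$, there is $i\le n$ with $R_i\ne R_i'$ and $(T_i(R),T_i(R'))\in M_i$.

We denote by $\mathcal T_n$ the set of these tables, with the topology of pointwise convergence.

**Lemma 3.3** *$\mathcal T_n$ is a nonempty compact Hausdorff space.*

*Proof* By (a), $\mathcal T_n$ is a subset of the compact Hausdorff space $\prod_R\prod_{i\le n}\Sigma_i(R_i)$. Each condition $T(R)\in\Gamma_n$ is closed. For fixed $R\ne R'$, condition (b) defines a finite union of closed sets. Hence $\mathcal T_n$ is compact.

To construct a table we use Ky Fan's inequality [9]. It concerns a nonempty compact convex set $Y$ in a Hausdorff topological vector space, and a function $h:Y\times Y\to\mathbb R$ which vanishes on the diagonal, is upper semicontinuous in its first argument and is convex in its second. It states that $h(x,\cdot)\ge0$ for some $x\in Y$.

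Fix $b\in K$ and freeze the coordinates after $n$ at those of $b$. Given $R$, apply the inequality to $h(x,y)=\sum_{i\le n}f_i(x,y_i)$ on $R_1\times\dots\times R_n$. Varying one coordinate of $y$ at a time, we see that the resulting profile $x(R)$ satisfies $\sigma_i(x(R))\in\Sigma_i(R_i)$ for $i\le n$. Put $T_i(R)=\sigma_i(x(R))$.

It remains to check (b). Let $R\ne R'$. If $x(R)=x(R')$, any $i$ with $R_i\ne R_i'$ will do. Otherwise Q4 provides an $i$ satisfying (2) for these two profiles. Necessarily $i\le n$, and the two states are related by $M_i$. Also $R_i\ne R_i'$, since otherwise both numbers in the minimum in (2) would be nonnegative. □

Now let $n\ge0$, $T\in\mathcal T_{n+1}$ and $R\in\mathcal C_1\times\dots\times\mathcal C_n$, where $R$ is the empty tuple if $n=0$. By (b), any two of the states $T_{n+1}(R,C)$, $C\in\mathcal C_{n+1}$, are related by $M_{n+1}$. Let $z(T,R)$ be the point given by Lemma 3.2, and write

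$$R^T=\big(R,\,C_{n+1}(z(T,R))\big).$$

Thus $T_{n+1}(R^T)$ is optimal and has point $z(T,R)$. For $n\ge1$ we define the *elimination map* $E$ by

$$(ET)(R)=\big(T_1(R^T),\dots,T_n(R^T)\big).$$

The set assigned to the eliminated player depends only on that player's point. This is the reason for item (i) below.

**Proposition 3.4** *Let $n\ge1$, $T,T'\in\mathcal T_{n+1}$ and $R,R'\in\mathcal C_1\times\dots\times\mathcal C_n$.*

(i) *If $R^T$ and $(R')^{T'}$ have different last entries, then $T_{n+1}(R^T)$ and $T'_{n+1}((R')^{T'})$ are not related by $M_{n+1}$.*

(ii) *$ET$ belongs to $\mathcal T_n$.*

*Proof* (i) Different last entries force $z(T,R)\ne z(T',R')$. So the two states are optimal and have different points.

(ii) The values of $ET$ lie in $\Gamma_n$ and satisfy (a). If $R\ne R'$, apply (b) for $T$ to $R^T$ and $(R')^T$. By (i), the resulting index is not $n+1$. This gives (b) for $ET$. □

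## 4 Existence results

In the first two lemmas we keep the assumptions of Sect. 3.

**Lemma 4.1** *There are nonempty compact sets $\Omega_n\subset\mathcal T_n$, $n\ge1$, such that $\Omega_n=\overline{E(\Omega_{n+1})}$ for all $n$.*

*Proof* Consider the sequences $(\Omega_n)$ of nonempty compact sets $\Omega_n\subset\mathcal T_n$ with $E(\Omega_{n+1})\subset\Omega_n$ for all $n$. Order them by termwise inclusion. By Lemma 3.3 and Proposition 3.4, $(\mathcal T_n)$ is such a sequence. The termwise intersection of a chain is again such a sequence, its terms being nonempty by compactness. Zorn's lemma gives a minimal one.

Fix $n$, and replace only $\Omega_n$ by its subset $\overline{E(\Omega_{n+1})}$. All the required inclusions persist, so minimality gives the equality. □

The next lemma is the core of the proof. It is here that Q4 is applied to profiles which may differ in infinitely many coordinates.

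**Lemma 4.2** *Let $(\Omega_n)$ be as in Lemma 4.1. If $T,T'\in\Omega_m$ and $R\in\mathcal C_1\times\dots\times\mathcal C_m$, then $T_j(R)$ and $T_j'(R)$ have the same point for every $j\le m$.*

*Proof* Suppose that, for some $j\le m$, the two points are at distance $3\delta>0$. We shall build two distinct profiles which violate Q4.

Put $R_i'=R_i$ for $i\le m$, $S^m=T$ and $U^m=T'$. For $n>m$ we construct sets $R_n,R_n'\in\mathcal C_n$ and tables $S^n,U^n\in\Omega_n$. Writing

$$s^n=S^n(R_1,\dots,R_n),\qquad u^n=U^n(R_1',\dots,R_n'),$$

we shall maintain the property

$$i\le n,\quad R_i\ne R_i'\quad\Longrightarrow\quad(s_i^n,u_i^n)\notin M_i. \tag{4}$$

For $n=m$ it is vacuous.

Assume that stage $n$ is complete. The relations $M_i$ are closed, so there is $\eta_n>0$ with the following property. If $i\le n$ and $R_i\ne R_i'$, then all states $s,u\in\Sigma_i$ satisfy

$$\rho_i(s,s_i^n)\le\eta_n,\quad\rho_i(u,u_i^n)\le\eta_n\quad\Longrightarrow\quad(s,u)\notin M_i. \tag{5}$$

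We also require $\eta_m\le\delta$, and $\eta_n\le\eta_{n-1}/2$ for $n>m$.

Since $E(\Omega_{n+1})$ is dense in $\Omega_n$, there are $S^{n+1},U^{n+1}\in\Omega_{n+1}$ such that $(ES^{n+1})(R_1,\dots,R_n)$ and $(EU^{n+1})(R_1',\dots,R_n')$ are within $\eta_n/2$ of $s^n$ and $u^n$, respectively, in every entry. Define

$$R_{n+1}=C_{n+1}\big(z(S^{n+1},(R_1,\dots,R_n))\big),\qquad R_{n+1}'=C_{n+1}\big(z(U^{n+1},(R_1',\dots,R_n'))\big).$$

By the definition of $E$,

$$\rho_i(s_i^{n+1},s_i^n)\le\eta_n/2,\qquad\rho_i(u_i^{n+1},u_i^n)\le\eta_n/2\qquad(i\le n). \tag{6}$$

Property (4) holds at stage $n+1$. For $i\le n$ this follows from (5) and (6), and for $i=n+1$ from Proposition 3.4(i). This completes the construction.

By (6), for each $i$ the sequences $(s_i^n)_n$ and $(u_i^n)_n$ are Cauchy in the compact sets $\Sigma_i(R_i)$ and $\Sigma_i(R_i')$. Denote their limits by $s_i=(x_i,\varphi_i)$ and $u_i=(y_i,\psi_i)$. For $n\ge\max\{i,m\}$, these limits are within $\sum_{k\ge n}\eta_k/2\le\eta_n$ of $s_i^n$ and $u_i^n$. In particular $\|x_j-y_j\|\ge\delta$, so that $x\ne y$. Also, by (5),

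$$R_i\ne R_i'\quad\Longrightarrow\quad(s_i,u_i)\notin M_i. \tag{7}$$

Lemma 3.1 gives $f_i(x,\cdot)\ge\varphi_i$ and $f_i(y,\cdot)\ge\psi_i$ for all $i$. By Q4, some $i$ therefore satisfies

$$\min\{\varphi_i(y_i),\psi_i(x_i)\}\le-\omega_i(x_i,y_i)<0. \tag{8}$$

Thus $(s_i,u_i)\in M_i$, and (7) forces $R_i=R_i'$. Then both states belong to $\Sigma_i(R_i)$, whence $\varphi_i(y_i)\ge0$ and $\psi_i(x_i)\ge0$. This contradicts (8). □

We return to an arbitrary set of players. Recall that the spaces $X_i$ are separable.

**Theorem 4.3** *Suppose that every $K_i$ is weakly compact and that Q1–Q4 hold. Then SEP has exactly one solution.*

*Proof* Uniqueness was noted in Sect. 2. For existence we distinguish two cases.

(i) *$I$ is countable.* Adding players with singleton feasible sets if necessary, we may assume that $I=\mathbb N$. Take $(\Omega_n)$ from Lemma 4.1, and define recursively

$$z_n=z(T,(R_1,\dots,R_{n-1})),\qquad R_n=C_n(z_n),$$

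where $T\in\Omega_n$.

The point $z_n$ does not depend on $T$. Indeed, suppose that $T,T'\in\Omega_n$ give $z$ and $z'$, and evaluate both tables at $(R_1,\dots,R_{n-1},[z,z'])$. By Lemma 3.2, the last states have points $z$ and $z'$. By Lemma 4.2, $z=z'$.

We claim that, for every $T\in\Omega_n$ and every $i\le n$, the state $T_i(R_1,\dots,R_n)$ is optimal and has point $z_i$. By the independence just proved, $(R_1,\dots,R_n)=(R_1,\dots,R_{n-1})^T$. This gives the claim for $i=n$. For $i<n$ it gives

$$T_i(R_1,\dots,R_n)=(ET)_i(R_1,\dots,R_{n-1}).$$

Since $ET\in\Omega_{n-1}$, the claim follows by induction on $n$.

Choose any $T^n\in\Omega_n$, and apply Lemma 3.1 to the elements $T^n(R_1,\dots,R_n)\in\Gamma_n$. Their points are the $z_i$ and their functions are nonnegative. Hence $z=(z_i)$ satisfies $f_i(z,v)\ge0$ for all $i$ and all $v\in K_i$.

(ii) *$I$ is arbitrary.* Call a nonempty countable set $J\subset I$ *closed* if, for each $i\in J$, the function $f_i$ depends only on the coordinates in $J$. By Q3 and countable iteration, every player belongs to a closed set. The union of two closed sets is closed.

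The subsystem on a closed set $J$ satisfies Q1–Q4; for Q4, extend two profiles in the same way outside $J$. By (i), it has a unique solution $z^J$. If $J\subset J'$ are closed, the restriction of $z^{J'}$ to $J$ solves the smaller subsystem, and so equals $z^J$. Thus the $z^J$ are restrictions of a single $z\in K$, which solves SEP. □

For unbounded feasible sets we use the following counterpart of condition P5 of [10].

**Q5** For every net $(x^\alpha)$ in $K$ which is eventually outside each bounded box, there are $u\in K$ and $\alpha_0$ such that, for each $\alpha\ge\alpha_0$, some $i\in I$ satisfies $f_i(x^\alpha,u_i)<0$.

**Theorem 4.4** *Suppose that every $X_i$ is reflexive and that Q1–Q4 hold. Then SEP has a solution if and only if Q5 holds.*

*Proof* *Necessity.* Let $u$ be a solution. A net as in Q5 is eventually different from $u$, since $\{u\}$ is a bounded box. For $x^\alpha\ne u$, take $i$ from Q4. Since $f_i(u,x_i^\alpha)\ge0$, we get $f_i(x^\alpha,u_i)<0$.

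*Sufficiency.* Fix $b\in K$, and order coordinatewise the families $r=(r_i)$ with $r_i>\|b_i\|$. The sets $K_i^r=\{v\in K_i:\|v\|\le r_i\}$ are nonempty, convex and weakly compact. By Theorem 4.3, the system restricted to $K^r=\prod_iK_i^r$ has a solution $x^r$.

Suppose that $\|x_i^r\|<r_i$ for some $r$ and all $i$. Then each $x_i^r$ is a local minimizer of the convex function $f_i(x^r,\cdot)$ on $K_i$, so $x^r$ solves SEP.

Otherwise, each $x^r$ has a coordinate with $\|x_i^r\|=r_i$. The net $(x^r)$ is then eventually outside each bounded box. Let $u$ be given by Q5. For large $r$ we have $u\in K^r$, and hence $f_i(x^r,u_i)\ge0$ for all $i$. This contradicts Q5. □

Nets cannot be replaced by sequences in Q5, even for linear problems with one-dimensional feasible sets.

**Example 4** Let $I=\mathbb N$, $K_n=[0,\infty)$ and $F_n(x)=x_n-x_{n+1}-1$, with $f_n$ as in (1). Clearly Q1–Q3 hold. We check Q4 with $\omega_n(v,w)=\frac14|v-w|\min\{|v-w|,1\}$.

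Suppose that no index satisfies (2) for a pair $x\ne y$. We may assume that $d_n=y_n-x_n>0$ for some $n$. With $\mu=\min\{d_n,1\}$, we have $F_n(x)>-\mu/4$ and $F_n(y)<\mu/4$. It follows that $d_{n+1}>d_n/2>0$ and $x_{n+1}<x_n-3/4$. Repeating the argument contradicts $x\ge0$.

Every $x\in K$ has infinitely many indices with $F_n(x)<0$, so there is no solution. Yet, given any sequence $(x^k)$ in $K$, we can choose distinct $n_k$ with $F_{n_k}(x^k)<0$. Any $u\in K$ with $u_{n_k}=x^k_{n_k}+1$ for all $k$ satisfies $f_{n_k}(x^k,u_{n_k})<0$ for all $k$.

We close with three consequences of Theorem 4.3. The first extends to infinite systems on weakly compact sets the unique solvability of regularized $P_0$ problems, proved for finite-dimensional complementarity problems in [7].

**Corollary 4.5** *Suppose that every $K_i$ is weakly compact and that Q1–Q3 hold. Suppose also that, for all $x\ne y$, some $i$ satisfies $x_i\ne y_i$ and $f_i(x,y_i)+f_i(y,x_i)\le0$.*

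(i) *For each $i$, let $g_i:K_i\times K_i\to\mathbb R$ be continuous and zero on the diagonal, with $g_i(v,\cdot)$ convex and Lipschitz uniformly in $v$, and with $g_i(v,w)+g_i(w,v)<0$ for $v\ne w$. Then the system defined by the functions $f_i(x,v)+g_i(x_i,v)$ has exactly one solution.*

(ii) *For any numbers $\varepsilon_i>0$, there is $x\in K$ with $f_i(x,v)\ge-\varepsilon_i$ for all $i\in I$ and all $v\in K_i$.*

*Proof* The system in (i) satisfies Q1–Q3, and Q4′ with $\omega_i(v,w)=-g_i(v,w)-g_i(w,v)$. For (ii), fix a sequence $(\ell_{ik})_k$ in the unit ball of $X_i^*$ which separates points. Apply (i) to $g_i(v,w)=a_i\sum_k2^{-k}\ell_{ik}(v)\ell_{ik}(w-v)$, with $a_i>0$ so small that $|g_i|\le\varepsilon_i$. □

Example 2 shows that even (ii) fails if the hypothesis is imposed only on finite subsystems. In the next result, the assumption on the interaction between the players is purely ordinal.

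**Corollary 4.6** *Consider a game with weakly compact convex strategy sets $K_i$ and continuous costs $c_i:K\to\mathbb R$. Suppose that each $c_i$ is Lipschitz in $x_i$, uniformly in $x_{-i}$, and that there are moduli $\omega_i$ with*

$$c_i\big(\tfrac{v+w}2,x_{-i}\big)\le\tfrac12c_i(v,x_{-i})+\tfrac12c_i(w,x_{-i})-\omega_i(v,w)$$

*for all $x\in K$ and $v,w\in K_i$. Suppose also that no two distinct profiles $x,y$ are both strict Nash equilibria of the subgame with strategy sets $\{x_i,y_i\}$. Then the game has exactly one Nash equilibrium.*

*Proof* Put $f_i(x,v)=c_i(\frac{x_i+v}2,x_{-i})-c_i(x)$. Conditions Q1–Q3 hold, and by convexity the solutions of SEP are the Nash equilibria. Given $x\ne y$, some $i$ with $x_i\ne y_i$ satisfies $c_i(y_i,x_{-i})\le c_i(x)$ or $c_i(x_i,y_{-i})\le c_i(y)$. The displayed inequality then gives (2), and Theorem 4.3 applies. □

Finally, we obtain a contraction principle in which only one coordinate, depending on the pair of points, has to contract.

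**Corollary 4.7** *Let each $K_i$ be a nonempty bounded closed convex subset of a separable Hilbert space, let $G:K\to K$ be continuous, and let $\lambda_i\in[0,1)$. Suppose that, for all $x\ne y$, some $i$ satisfies $x_i\ne y_i$ and $\|G_i(x)-G_i(y)\|\le\lambda_i\|x_i-y_i\|$. Then $G$ has exactly one fixed point.*

*Proof* Use (1) with $F_i(x)=x_i-G_i(x)$. Then Q1–Q3 hold, and so does Q4′ with $\omega_i(v,w)=(1-\lambda_i)\|v-w\|^2$. Since $f_i(x,G_i(x))=-\|x_i-G_i(x)\|^2$, the solutions of SEP are exactly the fixed points of $G$. □
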